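\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bzeta}{{\bm\zeta}}
\newcommand{\bgamma}{{\bm\gamma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
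\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bzero}{\mathbf{0}}

\title{An Elementary Proof of Asymptotic Normality for S-estimators\\
in Linear Models with Structured Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lopuha\"a, Gares and Ruiz-Gazen on the
asymptotic normality of S-estimators in balanced linear models with a structured
covariance matrix. The original argument shows that the score function is
stochastically equicontinuous, by means of Vapnik--Chervonenkis classes and
empirical process theory. We work with the scalar function that defines the
constraint. One second moment inequality, which is proved in full, shows that its
sampling error is nearly affine, and a penalized minimization then yields the
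linear expansion of the estimator. No entropy bounds, chaining or preliminary
rate of convergence are needed. The proof covers general distributions and
covariance structures. It needs no moments of the response, and it removes the
assumption that the weight function has bounded variation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Repeated measurements on $n$ subjects are often described by a linear model
\[
\by_i=\bX_i\bbeta+\bu_i,\qquad i=1,\ldots,n,
\]
in which the covariance matrix of $\bu_i$ is a known function $\bV(\btheta)$ of
an unknown parameter. Linear mixed effects models, multivariate regression, and
multivariate location and scatter are all of this form. An S-estimator makes
$\det\bV(\btheta)$ as small as possible, given a bound on the average of a
bounded function $\rho$ of the Mahalanobis distances.

These estimators go back to Rousseeuw and Yohai~\cite{RY}. Their limit theory
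was developed for location and scatter in~\cite{D87,L89,L97} and for multiple
regression in~\cite{D90}. Multivariate regression and mixed models were studied
in~\cite{VW} and~\cite{CV}. Lopuha\"a, Gares and Ruiz-Gazen~\cite{LGR} treat all
these models at once. Their central limit theorem~\cite[Theorem~6]{LGR}, which
holds for general distributions and continuously differentiable $\bV$, is the
subject of this paper. Later work includes MM-estimators for the same
models~\cite{L22,L25}, and a limit theorem for solutions of more general score
equations at elliptical distributions, under a fourth moment
condition~\cite[Theorem~2]{L24}.

What makes the theorem difficult is that $\rho$ and $\bV$ have only one
derivative. The score function need not be Lipschitz in the parameter, so one can
neither expand it nor apply the standard theorem on
Z-estimators~\cite[Theorem~5.21]{vdV}. In~\cite[Lemmas~B.6--B.8]{LGR}, the score
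is split into products of the weight $u(d)=\rho'(d)/d$ with monomials in the data.
The graphs of these products are shown to have polynomial discrimination, along
the lines of~\cite{NP,L97}, and the equicontinuity theory of
Pollard~\cite{P84} is applied term by term. This requires $u$ to be of bounded
variation. The last of these lemmas also assumes a second moment of the response,
which is not among the hypotheses of the theorem.

We avoid the equicontinuity of the score altogether. The proof has two steps.
First, the sampling error of the constraint function is an affine function of the
parameter, up to a remainder that is negligible at second order. To see this, we
replace the summands of the remainder one at a time by random linear functions,
and complete a square. Second, if the remainder is deleted, the S-estimator is
still an approximate minimizer. A quadratic penalty produces an exact minimizer
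close by, and the Lagrange condition at that point is the desired expansion. The
only probabilistic tools that we quote are the inequalities of Jensen and Markov,
dominated convergence, and the classical limit theorems for sample means.

The ingredients have known origins. Controlling a remainder of the criterion in
place of the score is the idea of Pollard~\cite{P85}. Its textbook
form~\cite[Theorem~5.23]{vdV} concerns problems without a random constraint, and
rests on a bracketing maximal inequality and a separate rate theorem. The
replacement step is Maurer's proof of the vector contraction
inequality~\cite{M}, which extends an argument of Meir and Zhang~\cite{MZ}.
Localizing a supremum by subtracting a quadratic is taken from the offset
complexities of Liang, Rakhlin and Sridharan~\cite{LRS}. The penalty is a finite
dimensional case of the variational principles of Ekeland~\cite{E} and of Borwein
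and Preiss~\cite{BP}. Comparison with a problem that is perturbed by a single
random vector is familiar in stochastic programming, see Shapiro~\cite{S}. Our
contribution is to combine these devices with an algebraic identity for the score
function of~\cite{LGR}.

Section~\ref{sec:definitions} fixes the notation, and Section~\ref{sec:score}
contains the identity for the score function. In Section~\ref{sec:normality} we
state the bound on the remainder and the theorem, and compare the latter with the
statement in~\cite{LGR}. The Appendix contains the proofs.

\section{Definitions}
\label{sec:definitions}
Let $\bs_i=(\by_i,\bX_i)$, $i=1,\ldots,n$, be independent with common
distribution $P$, where $\by_i\in\R^k$ and $\bX_i\in\R^{k\times q}$. We write
$\Pn$ for the empirical measure, $Q\chi$ for the integral of a function $\chi$
with respect to a measure $Q$, and $\|\cdot\|$ for the Euclidean norm. The map
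$\btheta\mapsto\bV(\btheta)$ is defined on $\R^l$, or on an open subset of it,
and takes values in the symmetric $k\times k$ matrices. We keep the labels
of~\cite{LGR} for the conditions on $\rho:\R\to[0,\infty)$ and $\bV$.
\begin{itemize}
\item[(R1)] $\rho$ is even, continuous at zero, and $\rho(0)=0$.
\item[(R2)] For some $0<c_0<\infty$, $\rho$ is non-decreasing on $[0,c_0]$ and
constant on $[c_0,\infty)$.
\item[(R4)] $\rho$ is of class $C^1$, and $u(t)=\rho'(t)/t$ extends continuously
to $t=0$.
\item[(V4)] $\bV$ is of class $C^1$.
\end{itemize}
These four conditions and $\E\|\bX\|^2<\infty$ are assumed throughout.

Put $m=q+l$, and let $\Xi\subset\R^m$ be the open set of all
$\bxi=(\bbeta,\btheta)$ for which $\bV(\btheta)$ is positive definite. Fix
$0<b_0<\sup\rho$. For $\bxi\in\Xi$, let
$d^2=d^2(\bs,\bxi)=(\by-\bX\bbeta)^T\bV(\btheta)^{-1}(\by-\bX\bbeta)$, and define
\[
f(\bxi)=\log\det\bV(\btheta),\qquad
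\phi(\bs,\bxi)=\rho(d)-b_0,\qquad
g_n(\bxi)=\Pn\phi(\cdot,\bxi),\qquad
g(\bxi)=P\phi(\cdot,\bxi).
\]
An \emph{S-estimator} $\bxi_n$ is a solution of
\begin{equation}
\label{eq:Sn}
\min_{\bxi\in\Xi}f(\bxi)\quad\text{subject to}\quad g_n(\bxi)\leq0,
\end{equation}
and an \emph{S-functional} $\bxi_P=(\bbeta_P,\btheta_P)$ is a solution of
\begin{equation}
\label{eq:SP}
\min_{\bxi\in\Xi}f(\bxi)\quad\text{subject to}\quad g(\bxi)\leq0.
\end{equation}
The constraint is called \emph{active} at $\bxi_P$ if $g(\bxi_P)=0$. This is
taken for granted in the derivation of the score equations
in~\cite[Section~7.1]{LGR}. We return to it in Section~\ref{subsec:active}.

\section{Score equations}
\label{sec:score}
Write $\be=\by-\bX\bbeta$ and $\bV_j=\partial\bV/\partial\theta_j$, and let
$\ba=\ba(\btheta)\in\R^l$ have entries $a_j=\tr(\bV^{-1}\bV_j)$. With $\nabla$
the gradient in $\bxi$, we have $\nabla f=(\bzero,\ba)$. The score function
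$\Psi=(\Psi_\bbeta,\Psi_\btheta)$ of~\cite{LGR} is
\begin{equation}
\label{eq:Psi}
\begin{split}
\Psi_\bbeta(\bs,\bxi)&=u(d)\,\bX^T\bV^{-1}\be,\\
\Psi_{\btheta,j}(\bs,\bxi)&=u(d)\,\be^T\bV^{-1}\bH_j\bV^{-1}\be-a_j(\rho(d)-b_0),
\qquad j=1,\ldots,l,
\end{split}
\end{equation}
where $\bH_j=a_j\sum_{t=1}^l\theta_t\bV_t-(\btheta^T\ba)\bV_j$. Its mean is
denoted by $\Lambda(\bxi)=P\Psi(\cdot,\bxi)$. The first lemma expresses $\Psi$
in terms of $\phi$ and the continuous, non-random matrix function
\[
\bA(\bxi)=
\begin{pmatrix}
-\bI_q&\bzero\\
\bzero&2(\btheta^T\ba)\bI_l-2\ba\btheta^T
\end{pmatrix}.
\]

\begin{lemma}
\label{lem:score}
\begin{enumerate}
\item[(i)] The function $\phi(\bs,\cdot)$ is of class $C^1$, and on each compact
subset of $\Xi$ it satisfies $\|\nabla\phi(\bs,\bxi)\|\leq C(1+\|\bX\|)$ for some
constant $C$. The function $g$ is of class $C^1$, with $\nabla g=P\nabla\phi$.
\item[(ii)] We have
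\begin{equation}
\label{eq:identity}
\Psi=\bA\nabla\phi-\phi\nabla f,\qquad
\Lambda=\bA\nabla g-g\nabla f,\qquad
\bA\nabla f=\bzero.
\end{equation}
\item[(iii)] If $g(\bxi_P)=0$ and $\Lambda$ has a non-singular derivative at
$\bxi_P$, then $\nabla f(\bxi_P)\neq\bzero$.
\end{enumerate}
\end{lemma}
By the last identity in~\eqref{eq:identity}, multiplication by $\bA$ removes the
multiplier from any Lagrange condition on a level set of $f$. Part~(iii) ensures
that such Lagrange conditions hold near $\bxi_P$.

\section{Asymptotic normality}
\label{sec:normality}

\subsection{Linearization of the constraint}
The following inequality takes the place of empirical process theory.

\begin{lemma}
\label{lem:offset}
Let $B\subset\R^m$ be a closed ball around $\bzero$. Let $r(\bs,\bh)$ be
measurable in $\bs$, with $r(\bs,\bzero)=0$ and
$|r(\bs,\bh)-r(\bs,\bh')|\leq w(\bs)\|\bh-\bh'\|$ for $\bh,\bh'\in B$, where
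$Pw^2<\infty$. Then for all $\eta>0$,
\[
\E\sup_{\bh\in B}\Big\{|(\Pn-P)r(\cdot,\bh)|-\eta\|\bh\|^2\Big\}
\leq\frac{\pi m\,Pw^2}{\eta n}.
\]
\end{lemma}

We use it to replace $g_n-g$ by its tangent at $\bxi_P$. Define
\begin{equation}
\label{eq:gtilde}
\tilde g_n(\bxi)=g(\bxi)+\epsilon_n+\bz_n^T(\bxi-\bxi_P),
\end{equation}
where $\epsilon_n=(\Pn-P)\phi(\cdot,\bxi_P)$ and
$\bz_n=(\Pn-P)\nabla\phi(\cdot,\bxi_P)$. Both are centered averages of square
integrable variables, and hence are $O_P(n^{-1/2})$.

\begin{corollary}
\label{cor:remainder}
Let $\delta_n\geq n^{-1/2}$ be random variables that tend to zero in probability.
Then
\[
\Delta_n=\sup_{\|\bxi-\bxi_P\|\leq2\delta_n}|g_n(\bxi)-\tilde g_n(\bxi)|
=o_P(\delta_n^2).
\]
\end{corollary}
The radius $\delta_n$ may depend on the data and may tend to zero arbitrarily
slowly. For this reason, no rate of convergence has to be established beforehand.

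\subsection{The limit theorem}

\begin{theorem}
\label{th:main}
Assume (R1), (R2), (R4), (V4) and $\E\|\bX\|^2<\infty$. Let $\bxi_P$
solve~\eqref{eq:SP} with active constraint, and let $\bxi_n$ be solutions
of~\eqref{eq:Sn} that converge to $\bxi_P$ in probability. If $\Lambda$ is
differentiable at $\bxi_P$ with non-singular derivative $\bD$, then
\begin{equation}
\label{eq:expansion}
\sqrt n(\bxi_n-\bxi_P)
=-\bD^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Psi(\bs_i,\bxi_P)+o_P(1).
\end{equation}
Moreover, $\sqrt n(\bxi_n-\bxi_P)$ converges in distribution to a centered normal
vector with covariance matrix
\[
\bD^{-1}\,\E\left[\Psi(\bs,\bxi_P)\Psi(\bs,\bxi_P)^T\right](\bD^{-1})^T.
\]
\end{theorem}

This is Theorem~6 in~\cite{LGR}, without the assumption that $u$ is of bounded
variation, and with differentiability of $\Lambda$ at one point in place of
continuous differentiability. The last factor of the covariance matrix is printed
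there without the transpose, but the proof in~\cite{LGR} also arrives
at~\eqref{eq:expansion}, and so gives the matrix above. The explicit variances at
elliptical distributions in~\cite[Corollary~6]{LGR} come from evaluating this
matrix, a calculation that we do not repeat.

\begin{remark}
The proof uses that $\bxi_n$ is a minimizer, and a consistent sequence of local
minimizers would do as well. Like Theorem~6 in~\cite{LGR}, Theorem~\ref{th:main}
makes no claim about other roots of the equation $\Pn\Psi(\cdot,\bxi)=\bzero$.
\end{remark}

\subsection{The active constraint}
\label{subsec:active}
The equality $g(\bxi_P)=0$ is not listed in the statement of Theorem~6
in~\cite{LGR}. It enters the proof given there when the derivative of the
Lagrangian with respect to the multiplier is set to zero. The next lemma, which
is not needed for Theorem~\ref{th:main}, shows that nothing is lost by making it
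explicit.

\begin{lemma}
\label{lem:active}
Let $\bxi_P$ solve~\eqref{eq:SP}.
\begin{enumerate}
\item[(i)] If every positive multiple of $\bV(\btheta_P)$ is in the range of
$\bV$, then $g(\bxi_P)=0$.
\item[(ii)] If $g(\bxi_P)<0$ and some sequence of solutions of~\eqref{eq:Sn}
converges to $\bxi_P$ in probability, then there is such a sequence for which
$\sqrt n(\bxi_n-\bxi_P)$ is not bounded in probability.
\end{enumerate}
\end{lemma}
The hypothesis of~(i) is part of condition (V2) in~\cite{LGR}. That condition is
assumed there for existence and consistency, and it holds in all the examples of
that paper. By~(ii), whenever the constraint is not active, asymptotic normality
of all consistent solutions is false. For artificial covariance structures this
case can occur.

\begin{example}
Let $\bX=\bI_2$ and $\by=\bzero$ with probability one, let
$\bV(\theta)=\mathrm{diag}(e^{\theta},e^{\theta^2-\theta})$ for $\theta\in\R$,
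and let $\rho$ be Tukey's biweight, so that $u(t)=(1-t^2/c_0^2)^2$ for
$|t|\leq c_0$. Then $f(\bxi)=\theta^2$, and $\bxi=\bzero$ solves
both~\eqref{eq:Sn} and~\eqref{eq:SP}. The function
$\Lambda(\bxi)=(-u(d)\bV^{-1}\bbeta,\,2\theta(b_0-\rho(d)))$ is smooth near
$\bzero$, with non-singular derivative $\mathrm{diag}(-1,-1,2b_0)$ at $\bzero$,
but $g(\bzero)=-b_0<0$.
\end{example}

\appendix
\section{Proofs}
\label{sec:appendix}

\paragraph*{Proof of Lemma~\ref{lem:score}}
\begin{proof}
By (R4), the function $t\mapsto\rho(\sqrt t)$ is of class $C^1$ on $[0,\infty)$,
with derivative $u(\sqrt t)/2$. Hence $\phi(\bs,\cdot)$ is of class $C^1$, with
\[
\nabla_\bbeta\phi=-u(d)\,\bX^T\bV^{-1}\be,\qquad
\frac{\partial\phi}{\partial\theta_j}=-\frac12u(d)\,\be^T\bV^{-1}\bV_j\bV^{-1}\be.
\]
The weight $u(d)$ is bounded and vanishes unless $d\leq c_0$. In that case
$\|\be\|$ is bounded, uniformly for $\bxi$ in a compact set. This gives the bound
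in~(i), and the statement on $g$ follows by dominated convergence.

Inserting these derivatives in~\eqref{eq:Psi} gives
$\Psi_\bbeta=-\nabla_\bbeta\phi$ and
$\Psi_\btheta=2(\btheta^T\ba)\nabla_\btheta\phi-2\ba\,\btheta^T\nabla_\btheta\phi-\phi\,\ba$.
This is the first identity in~\eqref{eq:identity}. The second follows by
integration, and the third from $(\btheta^T\ba)\ba=\ba\btheta^T\ba$.

For~(iii), suppose that $\ba(\btheta_P)=\bzero$, and let
$\bh=\bxi-\bxi_P\to\bzero$. Then $\ba=o(1)$ and $g=O(\|\bh\|)$, while
\[
\Lambda_\btheta=2(\btheta^T\ba)\nabla_\btheta g-2\ba\,\btheta^T\nabla_\btheta g-g\,\ba=o(1).
\]
If $\btheta_P=\bzero$, each of the three terms is $o(\|\bh\|)$. If
$\btheta_P\neq\bzero$, then
$\btheta_P^T\Lambda_\btheta=\btheta^T\Lambda_\btheta+o(\|\bh\|)$ and
$\btheta^T\Lambda_\btheta=-g\,\btheta^T\ba=o(\|\bh\|)$. In both cases the
derivative of $\Lambda$ at $\bxi_P$ has linearly dependent rows, which is a
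contradiction.
\end{proof}

\paragraph*{Proof of Lemma~\ref{lem:offset}}
\begin{proof}
We start with the argument of~\cite{M}. Let $\bgamma\sim N(\bzero,(\pi/2)\bI_m)$,
so that $\E|\bgamma^T\bv|=\|\bv\|$ for all $\bv\in\R^m$. If $F$ is continuous on
$B$ and $G$ is Lipschitz on $B$ with constant $W$, then
\begin{equation}
\label{eq:onestep}
\begin{split}
\sup_B(F+G)+\sup_B(F-G)
&\leq\sup_{\bh,\bh'\in B}\big\{F(\bh)+F(\bh')+W\|\bh-\bh'\|\big\}\\
&\leq\E\sup_{\bh,\bh'\in B}\big\{F(\bh)+F(\bh')+W|\bgamma^T(\bh-\bh')|\big\}\\
&=2\,\E\sup_{\bh\in B}\big\{F(\bh)+W\bgamma^T\bh\big\}.
\end{split}
\end{equation}
For the equality, note that the absolute value can be dropped by the symmetry in
$\bh$ and $\bh'$, and that $-\bgamma$ is distributed as $\bgamma$.

Take a second sample $\bs_1',\ldots,\bs_n'$ from $P$ and copies
$\bgamma_1,\ldots,\bgamma_n$ of $\bgamma$, with all variables independent. The
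function $G_i=r(\bs_i,\cdot)-r(\bs_i',\cdot)$ is Lipschitz with constant
$W_i=w(\bs_i)+w(\bs_i')$, and it is distributed as $-G_i$. Taking expectations
in~\eqref{eq:onestep} therefore gives, for each fixed continuous $F$,
\[
\E\sup_{\bh\in B}\{F(\bh)+G_i(\bh)\}
\leq\E\sup_{\bh\in B}\{F(\bh)+W_i\bgamma_i^T\bh\}.
\]
We first use Jensen's inequality, and then apply this bound for $i=1,\ldots,n$ in
turn, each time conditionally on the variables with index different from $i$:
\[
\begin{split}
n\,\E\sup_{\bh\in B}\big\{(\Pn-P)r(\cdot,\bh)-\eta\|\bh\|^2\big\}
&\leq\E\sup_{\bh\in B}\Big\{\sum_{i=1}^nG_i(\bh)-n\eta\|\bh\|^2\Big\}\\
&\leq\E\sup_{\bh\in B}\Big\{\sum_{i=1}^nW_i\bgamma_i^T\bh-n\eta\|\bh\|^2\Big\}\\
&\leq\frac{1}{4n\eta}\,\E\Big\|\sum_{i=1}^nW_i\bgamma_i\Big\|^2
=\frac{\pi m\,\E W_1^2}{8\eta}
\leq\frac{\pi m\,Pw^2}{2\eta}.
\end{split}
\]
The third inequality follows by completing the square. The same bound holds for
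$-r$. The two suprema are non-negative, as $\bh=\bzero$ shows, so their maximum
is at most their sum.
\end{proof}

\paragraph*{Proof of Corollary~\ref{cor:remainder}}
\begin{proof}
We have $(g_n-\tilde g_n)(\bxi_P+\bh)=(\Pn-P)r(\cdot,\bh)$, where
\[
r(\bs,\bh)=\phi(\bs,\bxi_P+\bh)-\phi(\bs,\bxi_P)-\bh^T\nabla\phi(\bs,\bxi_P).
\]
On a small ball $B=\{\|\bh\|\leq\delta\}$, the function $r(\bs,\cdot)$ is
Lipschitz with constant
\[
w_\delta(\bs)=\sup_{\bh\in B}\|\nabla\phi(\bs,\bxi_P+\bh)-\nabla\phi(\bs,\bxi_P)\|.
\]
By Lemma~\ref{lem:score}(i) and dominated convergence, $Pw_\delta^2\to0$ as
$\delta\downarrow0$. Fix $\eta>0$, and let $M_n\geq0$ be the supremum in
Lemma~\ref{lem:offset}. If $2\delta_n\leq\delta$, then
$\Delta_n\leq4\eta\delta_n^2+M_n\leq(4\eta+nM_n)\delta_n^2$. Markov's inequality
gives
\[
\Pr(\Delta_n>5\eta\delta_n^2)
\leq\Pr(2\delta_n>\delta)+\frac{\pi m\,Pw_\delta^2}{\eta^2}.
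\]
Now let $n\to\infty$, and then $\delta\downarrow0$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:main}}
\begin{proof}
By Lemma~\ref{lem:score}(iii), there is an open ball $N$ around $\bxi_P$, with
closure in $\Xi$, on which $\nabla f\neq\bzero$. If $\bxi_n\in N$, then
\begin{equation}
\label{eq:level}
g_n(\bxi)\geq0=g_n(\bxi_n)
\qquad\text{for all }\bxi\in N\text{ with }f(\bxi)=f(\bxi_n).
\end{equation}
Indeed, if $g_n(\bxi)<0$ at such a point, a small step in the direction
$-\nabla f(\bxi)$ would preserve the constraint and decrease $f$. For the same
reason, $\bxi_P$ minimizes $g$ on $\{\bxi\in N:f(\bxi)=f(\bxi_P)\}$. By the
Lagrange multiplier rule, $\nabla g(\bxi_P)$ is a multiple of $\nabla f(\bxi_P)$,
and~\eqref{eq:identity} gives $\Lambda(\bxi_P)=\bzero$.

Put $\delta_n=\|\bxi_n-\bxi_P\|+n^{-1/2}$, and let $\Delta_n=o_P(\delta_n^2)$ be
as in Corollary~\ref{cor:remainder}. With probability tending to one, the closed
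ball with radius $2\delta_n$ around $\bxi_P$ lies in $N$, and
$2\Delta_n<\delta_n^2$. We work on this event. That ball contains the compact set
\[
K_n=\{\bxi:\|\bxi-\bxi_n\|\leq\delta_n,\ f(\bxi)=f(\bxi_n)\}.
\]
Let $\bzeta_n$ minimize $\tilde g_n(\bxi)+\|\bxi-\bxi_n\|^2$ over $K_n$. (The
bounds below are uniform in the choice of minimizer, so no measurable selection
is needed.) From~\eqref{eq:level} and $\bxi_n\in K_n$ we obtain
\[
-\Delta_n+\|\bzeta_n-\bxi_n\|^2
\leq\tilde g_n(\bzeta_n)+\|\bzeta_n-\bxi_n\|^2
\leq\tilde g_n(\bxi_n)
\leq\Delta_n,
\]
so that
\begin{equation}
\label{eq:close}
\|\bzeta_n-\bxi_n\|\leq\sqrt{2\Delta_n}=o_P(\delta_n),
\qquad
|\tilde g_n(\bzeta_n)|\leq\Delta_n=o_P(\delta_n).
\end{equation}
In particular $\|\bzeta_n-\bxi_n\|<\delta_n$, which means that $\bzeta_n$ is a
local minimizer on a level set of $f$. By the Lagrange multiplier rule,
$\nabla\tilde g_n(\bzeta_n)+2(\bzeta_n-\bxi_n)$ is a multiple of
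$\nabla f(\bzeta_n)$, and so $\bA(\bzeta_n)$ maps it to zero. As $\bA$ and
$\nabla f$ are bounded on $N$, it follows from~\eqref{eq:close} that
\[
\bA(\bzeta_n)\nabla\tilde g_n(\bzeta_n)-\tilde g_n(\bzeta_n)\nabla f(\bzeta_n)
=o_P(\delta_n).
\]
By~\eqref{eq:identity} and~\eqref{eq:gtilde}, the left hand side equals
\[
\Lambda(\bzeta_n)
+\Big[\bA(\bzeta_n)\bz_n-\big(\epsilon_n+\bz_n^T(\bzeta_n-\bxi_P)\big)\nabla f(\bzeta_n)\Big].
\]
Since $\Lambda(\bxi_P)=\bzero$, differentiability at $\bxi_P$
and~\eqref{eq:close} give $\Lambda(\bzeta_n)=\bD(\bxi_n-\bxi_P)+o_P(\delta_n)$.
Since $\bA$ and $\nabla f$ are continuous, and $\epsilon_n$ and $\bz_n$ are
$O_P(n^{-1/2})$, the term in brackets differs by $o_P(n^{-1/2})$ from
\[
\bA(\bxi_P)\bz_n-\epsilon_n\nabla f(\bxi_P)
=(\Pn-P)\Psi(\cdot,\bxi_P)
=\Pn\Psi(\cdot,\bxi_P).
\]
We have shown that
\[
\bD(\bxi_n-\bxi_P)+\Pn\Psi(\cdot,\bxi_P)=o_P(\delta_n).
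\]
The second term is $O_P(n^{-1/2})$ and $\bD$ is invertible, so
$\delta_n\leq O_P(n^{-1/2})+o_P(\delta_n)$. Hence $\delta_n=O_P(n^{-1/2})$, and
the last display becomes~\eqref{eq:expansion}. Finally, $\Psi(\bs,\bxi_P)$ has
mean zero and is square integrable by Lemma~\ref{lem:score}, so the central limit
theorem gives the limiting distribution.
\end{proof}

\paragraph*{Proof of Lemma~\ref{lem:active}}
\begin{proof}
Suppose that $g(\bxi_P)<0$. By dominated convergence, the constraint
in~\eqref{eq:SP} still holds if $\bV(\btheta_P)$ is multiplied by a factor
slightly less than one. This decreases the determinant, which proves~(i).

For~(ii), let $\bxi_n$ be a consistent sequence of solutions, and obtain
$\bxi_n'$ by adding $n^{-1/4}$ to the first coordinate of its regression
component. By Lemma~\ref{lem:score}(i), with probability tending to one,
\[
|g_n(\bxi_n')-g_n(\bxi_P)|\leq C\,\|\bxi_n'-\bxi_P\|\,\Pn(1+\|\bX\|).
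\]
The law of large numbers then gives $g_n(\bxi_n')\to g(\bxi_P)<0$ in probability.
As $f(\bxi_n')=f(\bxi_n)$, the point $\bxi_n'$ solves~\eqref{eq:Sn} with
probability tending to one. On the remaining event, redefine it to be $\bxi_n$.
We now have two consistent sequences of solutions with
$\sqrt n\|\bxi_n'-\bxi_n\|\to\infty$ in probability, so at least one of them is
not $\sqrt n$-consistent.
\end{proof}

\end{document}
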